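# Logarithmic Regret for Allocating Several Divisible Resources under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly divides $D$ renewable resources among $K$ tasks. A task that receives the bundle $x$ succeeds with probability $\min\{1,\langle x,\nu_k\rangle\}$, where $\nu_k$ is unknown. With one resource, the optimal regret over $n$ periods has order $\log n$. With several, the known guarantee for general instances is $\tilde O(\sqrt n)$, and Dagan and Crammer (2018) left the extension of the logarithmic rate open. We give an algorithm with regret $O(\log n)$ on every instance, including those with ties, degenerate optima and zero entries. The order $\log n$ cannot be improved. For fixed $D$, the leading dependence on $K$ and the gap is also optimal up to a logarithmic factor. The main tool is an estimator whose cumulative absolute error at saturation is $O(D\log n)$, even though over-allocation is never observed.

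**Keywords:** multi-resource allocation, semi-bandit feedback, gap-dependent regret

## 1 Introduction

Three allocation problems motivate this paper.

**Example 1 (Cluster Scheduling).** A scheduler shares several types of processors among recurring jobs. More capacity makes a job likelier to meet its deadline, but the scheduler does not know which hardware suits which job.

**Example 2 (Packet Delivery).** A base station splits the airtime of several frequency bands among its users. It learns only whether each packet arrived. Airtime beyond what guarantees delivery is wasted without any sign of it.

**Example 3 (Sales Effort).** A firm divides the weekly hours of several teams among its accounts. The teams are unequally effective on different accounts, and the firm sees only which accounts place an order.

In each case the resources substitute for one another at unknown rates, the feedback is binary, and the returns stop at a saturation point that must itself be learned. Lattimore, Crammer and Szepesvári (2015) formalized this as *linear multi-resource allocation* and proved regret $\tilde O(\sqrt n)$. For a single resource, Dagan and Crammer (2018) proved that the optimal order is $\log n$ and named the multi-resource case as a future direction.

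We settle that question using an idea of Chen and Li (2023). In their model, an allocation of size $A$ produces a signal of order $A$ and noise of order $A^b$. It therefore costs $A$ and carries information $A^{2-2b}$. Small allocations are wasteful when $b<1/2$, so the resource should be pooled, while at $b=1/2$ they are as efficient as large ones. We observe that both regimes occur within a single multi-resource instance, with $b=1/2$ at saturation and $b=0$ away from it. This leads to two contributions.

First, we give an algorithm that makes vanishing corrections at saturation and otherwise explores only in large steps. Its regret is $O(\log n)$ on every instance (Table 1). One version needs only linear programs and approximate centroids of log-concave densities.

Second, we prove a prediction bound that covers both regimes. For one task and any adaptively chosen bundles, let $p_t<1$ be the success probability predicted by our estimator, and let $\varepsilon_t$ be its error *before* truncation at one. With high probability,
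$$\sum_{t=1}^n\frac{\varepsilon_t^2}{1-p_t+|\varepsilon_t|+\varepsilon_t^2}=O(D\log n).$$
Away from saturation this controls squared errors. At saturation it controls absolute errors of either sign, although every over-allocation produces the same observation.

**Table 1: Regret on a fixed instance, as a function of the horizon**

| | Resources | Regret |
|---|---|---|
| Lattimore et al. (2014) | $D=1$ | $O(\log^2 n)$ |
| Dagan and Crammer (2018) | $D=1$ | $O(\log n)$, optimal |
| Lattimore et al. (2015) | any $D$ | $\tilde O(\sqrt n)$ |
| This work | any $D$ | $O(\log n)$, optimal |

### 1.1 Related Work

Linear bandits on a known polytope admit polylogarithmic regret in terms of the gap between vertices (Dani et al., 2008). We adopt that gap, and the use of a polyhedral confidence region for computation. Our polytope, however, depends on the unknown parameter. When unknown constraints are observed with constant noise, regret and constraint violation cannot in general both be polylogarithmic (Gangrade et al., 2024). Logarithmic bounds for bandits with knapsacks, such as that of Li et al. (2021), concern budgets over the whole horizon and assume nondegeneracy. Lumbreras and Tomamichel (2024) exploit vanishing noise in linear bandits on the sphere.

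Our estimator builds on three known devices:

- Cutting near a centroid is classical (see Bertsimas and Vempala, 2004).
- Multiplying a log-concave density by affine factors appears in universal portfolios (Cover, 1991) and, with centroid queries, in contextual search (Paes Leme et al., 2022).
- Turning a prediction bound into a confidence set is due to Abbasi-Yadkori et al. (2012).

In contextual search the sign of the error is reported in every period. Here it is not, and the update must be balanced against the chance of a failure.

The closest papers are those in Table 1. With one resource, the optimal policy sorts the tasks and fills them in order, and both single-resource analyses use this. With several resources there is no such order. Lattimore et al. (2015) use optimism with variance-weighted least squares, and they obtain a better bound in the special case where all tasks can be saturated at once. Our confidence widths use similar weights. Fontaine et al. (2020) study one resource with concave returns and gradient feedback.

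## 2 Problem Formulation

There are $K$ tasks, $D$ resources and $n\ge2$ periods. Write $m=\min\{K,D\}$. The feasible allocations are
$$\mathcal M=\Big\{M\in\mathbb R_+^{K\times D}:\ \sum_kM_{kd}\le1\text{ for all }d\Big\},$$
and $M_k$ denotes row $k$. In period $t$ the decision maker chooses $X_t\in\mathcal M$, with rows $x_{tk}$. She then observes conditionally independent Bernoulli outcomes $Y_{tk}$ with means $\min\{1,\langle x_{tk},\nu_k\rangle\}$. The matrix $\nu\in[0,B]^{K\times D}$ is unknown, and $B\ge1$.

**Policy.** A policy chooses $X_t$ from past allocations and outcomes, possibly at random. It may use $n$ and $B$. Remark 2 removes both inputs.

**Regret.** Let $f(M)=\sum_k\min\{1,\langle M_k,\nu_k\rangle\}$, $f^*=\max_{\mathcal M}f$ and $r(M)=f^*-f(M)$. The regret is
$$R_n(\nu)=\mathbb E\sum_{t=1}^n r(X_t).$$

**Gap.** For a nonnegative matrix $\theta$, define the polytope
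$$\mathcal P(\theta)=\{M\in\mathcal M:\langle M_k,\theta_k\rangle\le1\text{ for all }k\}.$$
For $M\in\mathcal M$, let $[M]_\theta\in\mathcal P(\theta)$ have rows $M_k/\max\{1,\langle M_k,\theta_k\rangle\}$. Then $f([M]_\nu)=f(M)$, and $f(M)=\langle M,\nu\rangle$ on $\mathcal P(\nu)$. The gap is
$$\Delta=\min\big(\{1\}\cup\{r(v):v\text{ is a vertex of }\mathcal P(\nu),\ r(v)>0\}\big).$$
It is positive for every $\nu$, and the policy does not know it.

**Connection with the Noise Exponent.** The following heuristic guides the design and is not used in the proofs. If a task is a distance $A$ below saturation, its failure indicator has mean $A$ and standard deviation about $A^{1/2}$. This is the case $b=1/2$ of Chen and Li (2023). If the task instead succeeds about half the time, a perturbation of size $A$ faces constant noise, which is the case $b=0$.

Refuting a parameter at confidence $1-1/n$ takes information $\log n$, and so costs about $A^{2b-1}\log n$. At $b=0$ this diverges as $A\to0$, so a costly exploratory step must never be short. At $b=1/2$ it does not depend on $A$, but paying it at each of $\log n$ scales gives $\log^2n$. Saturation must therefore be tracked without seeking high confidence at every scale.

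## 3 Gap-dependent Regret Bound

### 3.1 Lower Bound

Since $\min\{1,z\}=\min_{\lambda\in[0,1]}(1-\lambda+\lambda z)$, the minimax theorem gives
$$f^*=\min_{\lambda\in[0,1]^K}\Big\{\sum_k(1-\lambda_k)+\sum_d\max_k\lambda_k\nu_{kd}\Big\}.\tag{1}$$

**Theorem 1.**

*(a) Suppose (1) has a unique minimizer $\lambda$ at $\nu$, and let $\nu^c$ have rows $c_k\nu_k$. For every sufficiently small $\eta>0$, every $n$ and every policy,*
$$\sup_{c\in[1,1+\eta]^K}R_n(\nu^c)\ge\frac1{64}\sum_k\min\{\lambda_k,1-\lambda_k\}\,\log\frac{\eta n}2 .$$

*(b) For all $K\ge2$, $D\ge1$ and $\Delta\in(0,1/4]$, there is an instance with gap $\Delta$ on which*
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac{K-1}{16\Delta}$$
*for every policy whose regret is $n^{o(1)}$ on each instance in $[0,1]^{K\times D}$.*

Part (a) is the cost of locating the saturation points, and extends the $\Omega(\log n)$ bound of Dagan and Crammer (2018) to a local statement for any $D$. Part (b) is the cost of finding an optimal vertex, and follows Lai and Robbins (1985).

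### 3.2 Algorithm for the Gap-dependent Case

**Estimators.** Each task has its own estimator, so we drop the index $k$ while describing it. Put
$$\Lambda=120D\log(2BKDn).$$
Given the estimate $\hat\nu_t$ and the bundle $x_t$, define
$$p_t=\langle x_t,\hat\nu_t\rangle,\qquad g_t=1-p_t,\qquad s_t(\theta)=\langle x_t,\theta-\hat\nu_t\rangle/g_t .$$
The algorithm ensures $g_t\ge1/n$. After seeing $Y_t$, it reweights each candidate $\theta$ by
$$\phi_t(\theta)=\begin{cases}1+g_ts_t(\theta)/16,&Y_t=1,\\[2pt]\big(1-p_t\max\{s_t(\theta),-2\}/16\big)\,\mathbb I\{s_t(\theta)\le2\},&Y_t=0.\end{cases}$$
Unlike a likelihood, the success factor keeps increasing when $\langle x_t,\theta\rangle$ exceeds one. This is what corrects unobserved over-allocation.

The design matrix, width and weight are defined recursively by
$$V_t=\frac{\Lambda}{DB^2}I+\sum_{i<t}\gamma_ix_ix_i^\top,\qquad w_t(x)=3\sqrt\Lambda\,\|V_t^{-1/2}x\|_2,\qquad \gamma_t=\frac1{g_t+\bar w_t+\bar w_t^2},$$
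where $\bar w_t=w_t(x_t)$. Finally, set
$$\mathcal C_t=\Big\{\theta\in[0,B]^D:\sum_{i<t}\gamma_i\langle x_i,\theta-\hat\nu_i\rangle^2\le2\Lambda\Big\},\qquad \rho_t(\theta)=\mathbb I\{\theta\in\mathcal C_t\}\prod_{i<t}\phi_i(\theta).$$
The function $\rho_t$ is log-concave. Let $\theta$ have density proportional to $\rho_t$. The estimate $\hat\nu_t$ is any point of $\mathcal C_t$ satisfying
$$|\mathbb E\langle x,\theta-\hat\nu_t\rangle|\le\frac{\operatorname{sd}(\langle x,\theta\rangle)}{30n^2}\quad\text{for all }x\in\mathbb R^D,\tag{2}$$
for example the exact centroid. If $\int\rho_t=0$, take $\hat\nu_t=0$.

**Algorithm.** The widths of the tasks are combined into one of two bonuses:
$$W_t(M)=\sum_kw_{tk}(M_k)\quad(\kappa=1),$$
$$W_t(M)=3K\sqrt{D\Lambda}\,\max_k\|V_{tk}^{-1/2}M_k\|_\infty\quad(\kappa=K\sqrt D).$$
Both are norms, and both satisfy
$$\sum_kw_{tk}(M_k)\le W_t(M)\le\kappa\sum_kw_{tk}(M_k).\tag{3}$$

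> **Algorithm 1: Track or Pool**
>
> For $t=1,\dots,n$:
> 1. Compute $\hat\nu_{tk}$ for each task, and collect these rows in a matrix $\hat\nu_t$.
> 2. For each $L\in\{3,121,2999\}$, find a vertex $M(L)$ of $\mathcal P(\hat\nu_t)$ that maximizes $\langle M,\hat\nu_t\rangle+L\,W_t(M)$.
> 3. If $W_t(M(121))\le12\,W_t(M(3))$, set $M_t=M(3)$. Otherwise set $M_t=M(2999)$.
> 4. Allocate $X_t=(1-1/n)M_t$, observe the outcomes and update the estimators.

The objective in step 2 is convex, so some vertex maximizes it over the whole polytope. Step 3 tests whether more optimism would sharply increase the width. If it would, the algorithm takes a full exploratory step.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\nu\in[0,B]^{K\times D}$ and $n\ge2$, Algorithm 1 satisfies*
$$R_n(\nu)\le C\,KD^2\Big(K+\frac{\kappa^2m}{\Delta}\Big)\log\Big(\frac{2BKD}{\Delta}\Big)\log(2BKDn).$$

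The horizon enters through a single logarithm. For $\kappa=1$ and fixed $D$, the term in $1/\Delta$ matches Theorem 1(b) up to the factor $\log(2BKD/\Delta)$. We have not optimized the numerical constants.

**Remark 1 (Computation).** The second bonus is a maximum of $2KD$ linear functions, so step 2 consists of $6KD$ linear programs. Condition (2) holds with high probability for an average of polynomially many samples from $\rho_t$, and log-concave densities can be sampled in polynomial time (Lovász and Vempala, 2007). A failure probability of $1/(Kn^2)$ per centroid adds at most $K$ to the regret. We do not claim that the first bonus can be maximized efficiently.

**Remark 2 (Unknown $B$ and $n$).** In preliminary period $j$, give every task $2^{-j}/K$ of every resource, and stop at the first period $J$ in which all tasks fail. These failures certify that $B=K2^J$ is valid. Moreover, $\mathbb P(J>j)\le2^{-j}\max_k\|\nu_k\|_1$, so all moments of $J$ are finite. Restarting Algorithm 1 with horizons $2^{2^i}$ then gives one policy, with no inputs, whose regret is $O(\log n)$ on every nonnegative $\nu$.

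### 3.3 Analysis of Theorem 2

**A Prediction Bound for Both Regimes.** For one task, write
$$\varepsilon_t=\langle x_t,\nu-\hat\nu_t\rangle,\qquad h_t=\frac{\varepsilon_t^2}{g_t+|\varepsilon_t|+\varepsilon_t^2}.$$

**Proposition 3.** *Let $x_t\in[0,1]^D$ be chosen adaptively with $g_t\ge1/n$. With probability at least $1-1/(Kn)$, we have $\sum_{t\le n}h_t\le\Lambda$ and*
$$|\langle x,\hat\nu_t-\nu\rangle|\le w_t(x)\quad\text{for all }t\le n,\ x\in\mathbb R^D.$$

**Sketch of the Proof of Proposition 3.** Because $\hat\nu_t$ is nearly a centroid, the total mass of $\rho_t$ hardly grows under either outcome. The logarithm of the weight at the true parameter grows at rate $h_t$. A small cube around that parameter cannot hold more than the total mass, which bounds $\sum_t h_t$.

**Excluding Short Costly Steps.** A vertex of the estimated polytope need not be close to a vertex of the true one. Its regret can be positive but far below $\Delta$, so the usual gap argument fails. Step 3 of the algorithm repairs this.

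Fix a period and drop $t$. For $M\in\mathcal P(\hat\nu)$, let $S(M)=\{k:\langle M_k,\hat\nu_k\rangle=1\}$ be the tasks planned to be saturated. Define the saturation error
$$\operatorname{err}(M)=\sum_{k\in S(M)}(1-\langle M_k,\nu_k\rangle)_++\sum_k(\langle M_k,\nu_k\rangle-1)_+ .$$

**Proposition 4.** *Suppose that*
$$\sum_k|\langle H_k,\hat\nu_k-\nu_k\rangle|\le W(H)\quad\text{for all }H\in\mathbb R^{K\times D}.\tag{4}$$
*Then the plan $M$ chosen in step 3 satisfies $r(M)\le3000\,W(M)$, and at least one of the following holds:*

- *(Track) $W(M)\le1$ and $r(M)\le12\operatorname{err}(M)$.*
- *(Pool) $W(M)\ge\Delta/3000$.*

**Sketch of the Proof of Theorem 2.** Proposition 3 bounds the total regret of the Track periods by $O(K\Lambda)$. Each Pool period brings an amount of information that does not shrink with $n$. To count these periods, let $q_t=\gamma_t\bar w_t^2\in[0,1)$ for a single task.

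**Lemma 5.** *For every $\zeta\in(0,1]$,*
$$\sum_{t\le n}q_t\,\mathbb I\{q_t\ge\zeta\}\le72\,D\Lambda\log(5BD/\zeta).$$

This is a weighted form of the elliptical potential count (Kim et al., 2022). The regularizer in $V_t$ is proportional to $\Lambda$, so the last logarithm does not depend on $n$. Full proofs are in Appendix A.

## 4 Gap-independent Regret Bound

The same algorithm keeps a square-root guarantee when the gap is very small.

**Theorem 6.** *Let $\ell=\log(2BKDn)$. There is a universal constant $C$ such that Algorithm 1 satisfies*
$$R_n(\nu)\le C\kappa\big(D\ell\sqrt{mKn}+K^2D^2\ell^2\big)\quad\text{for every }\nu\in[0,B]^{K\times D}.$$

The proof is in Appendix B.

## 5 Conclusion

Linear multi-resource allocation admits logarithmic regret on every instance, and this order is optimal. The algorithm separates two noise regimes: it tracks saturation by small corrections and otherwise explores in large steps.

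Two questions remain. The first is the exact coefficient of $\log n$. We have not shown that the powers of $D$, the additive $K^2$ term or the factor $\log(1/\Delta)$ are necessary. The second is whether an efficient algorithm can avoid the factor $\kappa^2$.

## Appendix A. Proofs in Section 3

### Proof of Theorem 1

**Part (a).** Put $\ell_k=\min\{\lambda_k,1-\lambda_k\}$. For $M\in\mathcal M$ and $z_k=\langle M_k,\nu_k\rangle$, equation (1) gives
$$r(M)\ge\sum_k\big(1-\lambda_k+\lambda_kz_k-\min\{1,z_k\}\big)\ge\sum_k\ell_k|z_k-1|.$$
By compactness and uniqueness, all minimizers of (1) at $\nu^c$ tend to $\lambda$ as $c\to\mathbf 1$. Hence, for small $\eta\le1$ and all $c\in[1,1+\eta]^K$,
$$R_n(\nu^c)\ge\frac12\sum_{t,k}\ell_k\,\mathbb E_c|c_kz_{tk}-1|,\qquad z_{tk}=\langle x_{tk},\nu_k\rangle.$$

Fix $k$ and $t\ge1/\eta$, and put $\delta=1/(2t)\le\eta/2$. Suppose $c_k\le1+\eta-\delta$, and obtain $c'$ from $c$ by adding $\delta$ to $c_k$. Under any allocation, the success probability of task $k$ changes by at most $\delta$. By coupling, the laws of $X_t$ under $c$ and $c'$ are within total variation distance $1/2$.

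For every $z$, we have $|c_kz-1|+|c_k'z-1|\ge\delta/c_k'\ge\delta/2$. Therefore
$$\mathbb E_c|c_kz_{tk}-1|+\mathbb E_{c'}|c'_kz_{tk}-1|\ge\delta/4.$$
Integrating over $c_k\in[1,1+\eta-\delta]$ shows that the average of $\mathbb E_c|c_kz_{tk}-1|$ over the cube is at least $\delta/16=1/(32t)$. Summing over $k$ and $1/\eta\le t\le n$ proves (a).

**Part (b).** Let $\nu_{11}=1/2$, let $\nu_{k1}=1/2-\Delta$ for $k\ge2$, and set all other entries to zero. The gap is $\Delta$. Let $N_k$ be the total amount of resource 1 given to task $k$, so that $R_n(\nu)\ge\Delta\sum_{k\ge2}\mathbb EN_k$.

Fix $k\ge2$, and obtain $\nu'$ by raising $\nu_{k1}$ to $1/2+\Delta$. Then $R_n(\nu')\ge\Delta\,\mathbb E'(n-N_k)$. By convexity, the Bernoulli divergence satisfies $\mathrm{kl}(a\mu,a\mu')\le a\,\mathrm{kl}(\mu,\mu')$ for $a\in[0,1]$. Since $\mathrm{kl}(1/2-\Delta,1/2+\Delta)\le16\Delta^2$, the divergence between the two histories is at most $16\Delta^2\mathbb EN_k$.

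The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{N_k>n/2\}$, it gives
$$R_n(\nu)+R_n(\nu')\ge\frac{n\Delta}4\exp(-16\Delta^2\mathbb EN_k).$$
The left side is $n^{o(1)}$, so $\liminf\mathbb EN_k/\log n\ge1/(16\Delta^2)$. Summing over $k$ proves (b). ∎

### Proof of Proposition 3

We use the following facts (Lovász and Vempala, 2007, Section 5). A nonzero linear functional of a random vector with a log-concave density has a log-concave density and a log-concave tail function. If its standard deviation is $\sigma$, then its density is at most $1/\sigma$. Each side of its mean has probability at least $1/e$.

**Step one: the total mass.** We show that if $\int\rho_t>0$, then for either outcome
$$\int\rho_t\phi_t\le\Big(1+\frac1{160n}\Big)\int\rho_t.\tag{5}$$
Drop $t$. If $x=0$ then $\phi=1$, so assume $x\ne0$. In this step, probabilities refer to $\theta$ drawn from the normalized $\rho$.

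Let $u=\langle x,\theta\rangle\ge0$ have standard deviation $\sigma$. By (2), both $\mathbb P(u>p)$ and $\mathbb P(u\le p)$ are at least $1/e-1/30\ge1/3$. Also $\mathbb P(u\le p)\le p/\sigma$, so $\sigma\le3$. Using (2) again with $g\ge1/n$ gives $|\mathbb Es|\le1/(10n)$. This proves (5) when $Y=1$.

Now let $Y=0$. If $\mathbb P(s>2)\ge1/9$, then $\mathbb E\phi\le\frac98\cdot\frac89=1$. Otherwise $\mathbb P(s>2)\le\mathbb P(s>0)/3$, and log-concavity of the tail gives
$$\mathbb P(s>2+a)\le3^{-a/2}\,\mathbb P(s>2)\quad\text{for }a\ge0.$$
Integrating yields $\mathbb E[s\,\mathbb I\{s>2\}]\le4\,\mathbb P(s>2)$, so $\mathbb E[(1-ps/16)\mathbb I\{s>2\}]\ge0$. Consequently
$$\mathbb E\phi\le\mathbb E[(1-ps/16)\mathbb I\{s\le2\}]\le1-p\,\mathbb Es/16,$$
which proves (5).

**Step two: the weight of the true parameter.** We show that, conditionally on the past and on $x_t$,
$$\mathbb E[1/\phi_t(\nu)]\le1-h_t/40.\tag{6}$$
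Drop $t$ and put $y=\phi(\nu)-1$. There are three cases.

*Case $\varepsilon\ge g$.* Success is certain and $y=\varepsilon/16$. Since $h\le\varepsilon/(1+\varepsilon)$,
$$\frac1{1+y}=1-\frac{\varepsilon}{16+\varepsilon}\le1-\frac h{16}.$$

*Case $-2g\le\varepsilon<g$.* Here $y=(Y-p)\varepsilon/(16g)$, so $\mathbb Ey=\varepsilon^2/(16g)\ge h/16$. The failure probability is $g-\varepsilon\le3g$, so $\mathbb E(Y-p)^2\le g^2+3gp\le3g$. Hence $\mathbb Ey^2\le\frac3{16}\mathbb Ey$.

*Case $\varepsilon<-2g$.* Put $a=-\varepsilon$. Then $2g<a\le p$, so $p>2/3$. We have $y=-a/16$ with probability $p-a$, and $y=p/8$ with probability $g+a$. Therefore
$$\mathbb Ey\ge\frac{p(g+a)}{16}\ge\frac h{24},\qquad\mathbb Ey^2\le\frac{5p(g+a)}{256}\le\frac5{16}\mathbb Ey.$$

In the last two cases $|y|\le1/8$, so $1/(1+y)\le1-y+\frac87y^2$. Thus $\mathbb E[1/\phi(\nu)]\le1-\frac9{14}\mathbb Ey\le1-h/40$, which proves (6).

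By (6), $\prod_{i\le t}\exp(h_i/40)/\phi_i(\nu)$ is a nonnegative supermartingale starting at one. Ville's inequality shows that, with probability at least $1-1/(Kn)$,
$$\sum_{i\le t}h_i\le40\log\Big(Kn\prod_{i\le t}\phi_i(\nu)\Big)\quad\text{for all }t\le n.\tag{7}$$

**Step three: induction.** Let $Q\subseteq[0,B]^D$ be a cube of side $1/(Dn^2)$ containing $\nu$. For $\theta\in Q$ we have $|\langle x_i,\theta-\nu\rangle|\le n^{-2}$, and hence $|s_i(\theta)-s_i(\nu)|\le1/n$.

Almost surely, a failure occurs only when $s_i(\nu)<1$, so the indicator in $\phi_i$ equals one on $Q$. For either outcome, $\phi_i(\nu)\ge15/16$ and $\phi_i(\theta)\ge\phi_i(\nu)-1/(16n)$. Thus
$$\prod_{i\le t}\phi_i(\theta)\ge\frac{14}{15}\prod_{i\le t}\phi_i(\nu)>0\quad\text{for }\theta\in Q,\ t\le n.\tag{8}$$

Assume (7). We prove by induction that $Q\subseteq\mathcal C_t$, which is clear for $t=1$. Suppose it holds through time $t$. For each $i\le t$, (8) gives $\int\rho_i>0$, and both $\nu$ and $\hat\nu_i$ lie in $\mathcal C_i$. By the triangle inequality,
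$$(\hat\nu_i-\nu)^\top V_i(\hat\nu_i-\nu)\le\Lambda+(2\sqrt{2\Lambda})^2=9\Lambda .$$
Cauchy–Schwarz now gives the claimed width bound at time $i$. In particular $|\varepsilon_i|\le\bar w_i$, so $\gamma_i\varepsilon_i^2\le h_i$.

Since $\rho_{i+1}\le\rho_i\phi_i$, inequality (5) gives $\int\rho_t\phi_t\le e^{1/160}B^D$. Restricting this integral to $Q$ and using (8), we get
$$\prod_{i\le t}\phi_i(\nu)\le2(BDn^2)^D.$$
Then (7) gives $\sum_{i\le t}h_i\le\Lambda$. Finally, $\gamma_i\le n$, so for $\theta\in Q$,
$$\Big(\sum_{i\le t}\gamma_i\langle x_i,\theta-\hat\nu_i\rangle^2\Big)^{1/2}\le\sqrt\Lambda+\frac1n\le\sqrt{2\Lambda}.$$
Hence $Q\subseteq\mathcal C_{t+1}$. This completes the induction and proves both claims. ∎

### Proof of Proposition 4

Write $\mathcal P=\mathcal P(\nu)$, $\hat{\mathcal P}=\mathcal P(\hat\nu)$ and $W_L=W(M(L))$. Adding the optimality inequalities for two values of $L$ shows that $W_L$ is nondecreasing in $L$.

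Both bonuses have the following scaling property. If $M'$ is obtained by multiplying each row of $M$ by a factor in $[c,1]$, where $c\ge0$, then $cW(M)\le W(M')\le W(M)$.

Define
$$\omega=\max\{W(v):v\in\mathcal P,\ r(v)=0\},\qquad\xi=\frac2\Delta\max\{W(v):v\in\mathcal P,\ r(v)\le\Delta\}.$$
Since $\Delta\le1$, we have $\omega\le\xi/2$.

**Step one: the role of the gap.** For every $v\in\mathcal P$ there is an optimal $v^\circ\in\mathcal P$ with
$$W(v-v^\circ)\le\xi\,r(v).\tag{9}$$
This is trivial if $r(v)=0$. Otherwise write $v=(1-a)v^\circ+av^\bullet$, where $v^\circ$ is optimal and $v^\bullet$ is a convex combination of suboptimal vertices. Since $r$ is affine on $\mathcal P$, we have $r(v^\bullet)\ge\Delta$ and $r(v)=a\,r(v^\bullet)$.

The point $v'=v^\circ+\frac{\Delta}{r(v)}(v-v^\circ)$ therefore lies on the segment from $v^\circ$ to $v^\bullet$, and $r(v')=\Delta$. Hence $W(v'-v^\circ)\le W(v')+W(v^\circ)\le\xi\Delta$, which is (9).

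**Step two: consequences of optimism.** Let $v\in\mathcal P$ and $\bar v=[v]_{\hat\nu}$. By (4), each scaling factor is at least $1/(1+W(v))$, so $W(\bar v)\ge W(v)/(1+W(v))$.

A row that is scaled down has $\langle\bar v_k,\hat\nu_k\rangle=1\ge\langle v_k,\nu_k\rangle$. Applying (4) to $\bar v$ for the remaining rows gives $\langle\bar v,\hat\nu\rangle\ge f(v)-W(\bar v)$. Condition (4) also gives $\langle M,\hat\nu\rangle\le f(M)+W(M)$ for every $M\in\hat{\mathcal P}$. Comparing $M(L)$ with $\bar v$ yields
$$(L+1)W_L-r(M(L))\ge(L-1)\frac{W(v)}{1+W(v)}-r(v).\tag{10}$$

Taking $v$ to attain $\omega$ gives
$$r(M(L))\le(L+1)W_L,\qquad W_3\ge\frac{\omega}{2(1+\omega)}.\tag{11}$$
The first inequality proves $r(M)\le3000\,W(M)$.

Next suppose $L\ge7$ and $\xi\ge6/(L-1)$. Then some $v\in\mathcal P$ has $r(v)\le\Delta$ and $W(v)\ge3\Delta/(L-1)$. Since $3\Delta/(L-1)\le1/2$, the right side of (10) is at least $2\Delta-\Delta$. Thus
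$$L\ge7\ \text{ and }\ \xi\ge\frac6{L-1}\quad\Longrightarrow\quad W_L\ge\frac\Delta{L+1}.\tag{12}$$

Finally, suppose $W_L\le1$. Then $\bar M=[M(L)]_\nu$ has scaling factors at least $1/2$ and the same regret as $M(L)$. By (9) and (11),
$$W_L/2\le W(\bar M)\le\omega+\xi(L+1)W_L.$$
Hence
$$W_L\le1\ \text{ and }\ \xi\le\frac1{4(L+1)}\quad\Longrightarrow\quad W_L\le4\omega.\tag{13}$$

**Step three: the Track case.** We show that
$$W_3\le1\ \text{ and }\ \xi\le1/20\quad\Longrightarrow\quad r(M(3))\le12\operatorname{err}(M(3)).\tag{14}$$
Put $M=M(3)$, $r=r(M)$ and $z_k=\langle M_k,\nu_k\rangle$. By (4), $z_k\le2$. The rows of $[M]_\nu$ are $(1-\beta_k)M_k$, with $0\le\beta_k\le(z_k-1)_+$. By (9), there is an optimal $v^\circ\in\mathcal P$ such that $H=v^\circ-[M]_\nu$ satisfies
$$W(H)\le\xi r,\qquad\langle H,\nu\rangle=r.$$

Set $\alpha_k=(\langle v_k^\circ,\hat\nu_k\rangle-1)_+$ for $k\in S(M)$, and $\alpha_k=0$ otherwise. For $k\in S(M)$,
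$$\langle v^\circ_k,\hat\nu_k\rangle-1\le\langle v_k^\circ,\hat\nu_k-\nu_k\rangle=\langle H_k,\hat\nu_k-\nu_k\rangle+(1-\beta_k)(1-z_k).$$
By (4), the quantity $T=\sum_k(\alpha_k+\beta_k)$ therefore satisfies $T\le\xi r+\operatorname{err}(M)$.

Consider the direction $G$ with rows
$$G_k=v_k^\circ-(1+\alpha_k)M_k=H_k-(\alpha_k+\beta_k)M_k.$$
For small $\tau>0$, the matrix $M+\tau G$ is nonnegative and entrywise at most $(1-\tau)M+\tau v^\circ$, so it lies in $\mathcal M$. It also lies in $\hat{\mathcal P}$, because $\langle G_k,\hat\nu_k\rangle\le0$ for $k\in S(M)$ and the other task constraints are slack at $M$.

Optimality of $M$ and the triangle inequality give $\langle G,\hat\nu\rangle\le3W(G)$. By (4), $\langle G,\nu\rangle\le4W(G)$. On the other hand,
$$\langle G,\nu\rangle\ge r-2T,\qquad W(G)\le\xi r+T,$$
where the second bound holds because a matrix keeping only one row of $M$ has norm at most $W(M)\le1$. Hence
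$$r\le4\xi r+6T\le10\xi r+6\operatorname{err}(M),$$
which proves (14).

**Step four: the selection rule.** Suppose first that $W_{121}\le12W_3$, so the plan is $M(3)$.

- If $W_3>1$, Pool holds.
- If $\xi\ge1/20$, then (12) gives $W_{121}\ge\Delta/122$. So $W_3\ge\Delta/1464$, and Pool holds.
- Otherwise Track holds, by (14).

Now suppose that $W_{121}>12W_3$, so the plan is $M(2999)$. If $W_{121}>1$, Pool holds by monotonicity, so assume $W_{121}\le1$. If $\xi\le1/488$, then $\omega\le1/2$, and (13) and (11) give $W_{121}\le4\omega\le12W_3$, a contradiction. Thus $\xi>1/488>6/2998$, and (12) gives $W_{2999}\ge\Delta/3000$. ∎

### Proof of Lemma 5

Let $\mathcal T=\{t\le n:q_t\ge\zeta\}$ and $U=\sum_{t\in\mathcal T}q_t$. Define
$$V_t'=V_1+\sum_{i\in\mathcal T,\ i<t}\gamma_ix_ix_i^\top\preceq V_t.$$
For $t\in\mathcal T$,
$$\frac{\det V'_{t+1}}{\det V'_t}\ge1+\gamma_tx_t^\top V_t^{-1}x_t=1+\frac{q_t}{9\Lambda}\ge\exp\Big(\frac{q_t}{18\Lambda}\Big).$$
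For such $t$ we also have $\bar w_t\ge q_t\ge\zeta$, so $\gamma_t\le1/\zeta\le q_t/\zeta^2$. Thus $V'_{n+1}-V_1$ has trace at most $DU/\zeta^2$. The arithmetic–geometric mean inequality gives
$$\frac U{18\Lambda}\le D\log\Big(1+\frac{DB^2U}{\Lambda\zeta^2}\Big).$$

With $y=U/(18D\Lambda)$ and $a=18D^2B^2/\zeta^2\ge18$, this reads $y\le\log(1+ay)$. By concavity, the nonnegative solutions form an interval starting at zero. The point $2\log a$ lies outside it, since $1+2a\log a<a^2$. Hence $y\le2\log a\le4\log(5BD/\zeta)$. ∎

### Proof of Theorem 2

Below, $C$ denotes a universal constant. By concavity, $r(X_t)\le r(M_t)+K/n$. The algorithm ensures $g_{tk}\ge1/n$, so Proposition 3 holds for all tasks on an event $\mathcal E$ of probability at least $1-1/n$. Therefore
$$R_n\le2K+\mathbb E\Big[\mathbb I_{\mathcal E}\sum_tr(M_t)\Big].\tag{15}$$
On $\mathcal E$, condition (4) holds in every period, by (3). Put $\Sigma_t=\sum_k\bar w_{tk}$. Since $n\ge2$, (3) and Proposition 4 give
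$$W_t(M_t)\le2\kappa\Sigma_t,\qquad r(M_t)\le6000\kappa\Sigma_t.\tag{16}$$

**Step one: Track periods.** Let $E_k=|\langle M_{tk},\nu_k-\hat\nu_{tk}\rangle|$, which is at most one in such a period. If task $k$ contributes to $\operatorname{err}(M_t)$, then its contribution is at most $E_k$, and $1-\langle M_{tk},\hat\nu_{tk}\rangle\le E_k$. Hence $g_{tk}\le E_k+1/n$ and $E_k/2\le|\varepsilon_{tk}|\le E_k$, so
$$h_{tk}\ge\frac{E_k^2}{4(3E_k+1/n)}.$$
It follows that $E_k\le16h_{tk}+1/n$. By Proposition 3, the Track periods contribute at most $12K(16\Lambda+1)$ in total.

**Step two: periods with a large width.** We claim that on $\mathcal E$, for every $\eta\in(0,1]$,
$$\sum_{t:\,\Sigma_t\ge\eta}r(M_t)\le C\,KD\Lambda\Big(K+\frac{\kappa m}\eta\Big)\log\frac{2BKD}\eta.\tag{17}$$
If $\bar w_{tk}>1$ for some $k$, then $q_{tk}\ge1/3$. By Lemma 5 there are at most $216KD\Lambda\log(15BD)$ such periods, and each costs at most $K$.

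Now let $\Sigma_t\ge\eta$ and $\bar w_{tk}\le1$ for all $k$. For $k\in S(M_t)$ we have $g_{tk}=1/n$, so $\bar w_{tk}\le3q_{tk}+1/n$. For the other tasks, $\bar w_{tk}^2\le3q_{tk}$.

Since $M_t$ is a vertex, it has at most $D+|S(M_t)|$ nonzero entries, and each row in $S(M_t)$ contains at least one of them. So at most $m$ rows outside $S(M_t)$ are nonzero. With $Q_t=\sum_kq_{tk}$, Cauchy–Schwarz gives
$$\Sigma_t\le3Q_t+\frac Kn+\sqrt{3mQ_t}\le3Q_t+\frac Kn+\frac{3mQ_t}{2\eta}+\frac{\Sigma_t}2 .$$
Hence $\Sigma_t\le9mQ_t/\eta+2K/n$.

Put $\zeta=\eta^2/(18mK)$. The terms with $q_{tk}<\zeta$ contribute at most $\eta/2\le\Sigma_t/2$ to this bound, so
$$\Sigma_t\le\frac{18m}\eta\sum_kq_{tk}\,\mathbb I\{q_{tk}\ge\zeta\}+\frac{4K}n .$$
Summing over these periods and applying Lemma 5 and (16) proves (17).

**Step three: combining the bounds.** By (16), every Pool period has $\Sigma_t\ge\Delta/(6000\kappa)$. Apply (17) with $\eta=\Delta/(6000\kappa)$, add the bound from step one, and substitute into (15). Since $\kappa\le KD$ and $\Lambda=120D\log(2BKDn)$, the theorem follows. ∎

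## Appendix B. Proofs in Section 4

### Proof of Theorem 6

By (16), the periods with $\Sigma_t<\eta$ contribute at most $6000\kappa\eta n$ on $\mathcal E$. The remaining periods are covered by (17). For $n^{-1/2}\le\eta\le1$, inequality (15) therefore gives
$$R_n\le C\Big(\kappa\eta n+K^2D^2\ell^2+\frac{\kappa mKD^2\ell^2}{\eta}\Big).$$
Taking $\eta=\min\{1,D\ell\sqrt{mK/n}\}$ and using $m\le K$ proves the theorem. ∎
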